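\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\arms}{\llbracket K\rrbracket}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hD}{\hat{\Delta}}

\title{A Short Proof for Covariance Adaptive Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saad, Blanchard and Verzelen showed that, when several arms can be queried on the same draw, pairwise elimination pays for each sub-optimal arm only the price of its cheapest comparison with a better arm. We give a short proof of their theorem, for the same algorithm and the same bounds. The test statistic is superadditive, so the strongest opponent of an arm is itself unbeaten, and an unbeaten arm is still being queried. For bounded rewards, the algorithm therefore makes, with high probability, exactly the eliminations it would make if it saw every reward. This reduces the analysis to a single pair of arms. The argument also gives the Gaussian version of the theorem, after two necessary corrections to its printed form.
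\end{abstract}

\section{Introduction and setting}

In best arm identification with fixed confidence, a learner samples $K\ge2$ arms and must name the one with the largest mean, with error probability at most $\delta$. We work in the model of Saad, Blanchard and Verzelen \cite{SBV}, in which the arms may be dependent.

Let $(X_1,\dots,X_K)$ have an unknown joint law $\nu$, with means $\mu_1,\dots,\mu_K$, and write $\arms=\{1,\dots,K\}$. At round $t$ a hidden vector $(X_{1,t},\dots,X_{K,t})$ is drawn. The learner picks a set $C_t\subseteq\arms$ using its earlier observations, and sees the coordinates in $C_t$. The cost of a run is the number of queries, $N:=\sum_t|C_t|$.

\begin{assumption}\label{a:iid}
The vectors drawn at different rounds are independent with law $\nu$, and the largest mean is attained by a single arm $i^*$.
\end{assumption}

We combine this with one of the next two assumptions.

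\begin{assumption}[Bounded case]\label{a:b}
Every reward lies in $[0,1]$.
\end{assumption}

\begin{assumption}[Gaussian case]\label{a:g}
The vector $(X_1,\dots,X_K)$ is jointly Gaussian.
\end{assumption}

\section{Motivation and main contributions}

Put $d_{ij}:=\mu_j-\mu_i$ and $V_{ij}:=\Var(X_j-X_i)$. For bounded rewards and $d_{ij}>0$, a paired test detects that $j$ is better than $i$ within
\[
\Lambda_{ij}:=\frac{V_{ij}}{d_{ij}^2}+\frac1{d_{ij}}
\]
rounds, up to a logarithmic factor. The main theorem of \cite{SBV} says that their algorithm spends only about $\min_j\Lambda_{ij}$ queries on arm $i$. The difficulty is that the minimizing arm $j$ may be sub-optimal too, and may be dropped before it has eliminated $i$.

The original proof handles this through the costs $\Lambda_{ij}$, in three steps. It solves two quadratic inequalities to bound the duration of a test from above and from below \cite[Lemma E.3]{SBV}. It proves an ultrametric inequality for the costs \cite[Lemmas E.6 and K.3]{SBV}. It then combines these, by contradiction, to show that some minimizer of $\Lambda_{ij}$ is still queried \cite[Lemma F.1]{SBV}.

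We argue on the test statistic instead. On any data whatsoever,
\begin{center}
\emph{the arm that scores highest against $i$ is beaten by no arm.}
\end{center}
This is the triangle inequality for the sample standard deviation (Lemma~\ref{lem:key}). On the other hand, with high probability, every arm that is no longer queried is still beaten. So the algorithm loses nothing by ignoring those arms.

The three steps above are then unnecessary. We need no lower bound on the duration of a test and no inequality between the costs of different pairs, and we never ask whether a minimizer of $\Lambda_{ij}$ survives. The only outside tools are standard deviation inequalities for one sample mean and one sample variance.

We also obtain a stronger conclusion, the identity \eqref{eq:full} below. The same key lemma gives the logarithmic factor in the second bound of the theorem, and it applies unchanged to Gaussian rewards.

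\section{Related work}

\paragraph{Best arm identification and racing:}
Elimination by confidence bounds is developed in \cite{MM,EMM}, and with estimated variances in \cite{MSA}. Saad and Blanchard \cite{SB} analyzed paired tests in which each arm is charged for its comparison with an optimal arm. The algorithm and the query bounds studied here are due to \cite{SBV}, and we know of no other proof of them. Two of our ingredients come from that paper: the comparison of rounds $s$ and $82s$, and the use of a triangle inequality for standard deviations. There, both are applied to the population costs.

\paragraph{Ranking and selection:}
Screening with sample variances of paired differences is classical in simulation \cite{NSGS}. The usefulness of a transitive elimination rule is also a known theme of that literature; see \cite{EH,ZGE} for overviews. Lemma~\ref{lem:key} is a form of this transitivity, and we do not claim the principle as new. Our contribution is to apply it to unobserved as well as observed rewards, and so to derive the theorem of \cite{SBV}.

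\section{Algorithm and main theorem for bounded variables}

Let $\hat\mu_{i,t}$ be the average of $X_{i,1},\dots,X_{i,t}$. For $t\ge3$, set
\begin{gather*}
\widehat V_{ij,t}:=\frac1{t-1}\sum_{s=1}^t\bigl((X_{j,s}-\hat\mu_{j,t})-(X_{i,s}-\hat\mu_{i,t})\bigr)^2,\\
\delta_t:=\frac{\delta}{2K^2t(t+1)},\qquad \alpha_t:=\sqrt{\frac{\log(1/\delta_t)}{t-1}}.
\end{gather*}
The test statistic of \cite{SBV} is
\[
\hD_{ij}(t):=\hat\mu_{j,t}-\hat\mu_{i,t}-\frac32\,\alpha_t\sqrt{2\widehat V_{ij,t}}-9\alpha_t^2 .
\]
Their procedure is restated as Algorithm~\ref{alg}. It maintains a set $S_t$ of candidates, and an arm eliminated at round $s$ is still queried until round $82s$. The variant \emph{without oversampling} replaces line~\ref{line:over} by $C_{t+1}\gets S_{t+1}$.

\begin{algorithm}[ht]
\caption{Pairwise-BAI \cite{SBV}, with input $\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE Observe every arm at rounds $1$ and $2$. Set $t\gets3$ and $S_3=C_3=\arms$.
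\WHILE{$|S_t|>1$}
\STATE Observe $X_{i,t}$ for $i\in C_t$.
\STATE $S_{t+1}\gets\{i\in S_t:\ \max_{j\in C_t}\hD_{ij}(t)\le0\}$. Record $\tau_i\gets t$ for $i\in S_t\setminus S_{t+1}$.
\STATE $C_{t+1}\gets S_{t+1}\cup\{i\notin S_{t+1}:\ t+1\le82\tau_i\}$.\label{line:over}
\STATE $t\gets t+1$.
\ENDWHILE
\STATE Output $S_t$.
\end{algorithmic}
\end{algorithm}

For $i\ne i^*$ let $\Lambda_i:=\min_{j:\,\mu_j>\mu_i}\Lambda_{ij}$, and let $\Lambda:=\max_{i\ne i^*}\Lambda_i$. Throughout, $c$ denotes a numerical constant whose value may change.

\begin{theorem}[{\cite[Theorem 4.1]{SBV}}]\label{thm:b}
Let Assumptions~\ref{a:iid} and~\ref{a:b} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} outputs $\{i^*\}$ and
\begin{equation}\label{eq:b1}
N\le c\log(K\Lambda/\delta)\sum_{i\ne i^*}\ \min_{j:\,\mu_j>\mu_i}\left\{\frac{V_{ij}}{d_{ij}^2}+\frac1{d_{ij}}\right\}.
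\end{equation}
With probability at least $1-\delta$, the variant without oversampling outputs $\{i^*\}$ and
\begin{equation}\label{eq:b2}
N\le c\log(K\Lambda/\delta)\sum_{i\ne i^*}\left\{\frac{V_{ii^*}}{d_{ii^*}^2}+\frac1{d_{ii^*}}\right\}.
\end{equation}
\end{theorem}

\paragraph{Summary of the proof:}
Define $\hD_{ij}(t)$ for all pairs, whether or not their rewards are observed. On one event of probability at least $1-\delta$, we have $\hD_{ij}(t)\ge\hD_{ij}(s)$ whenever $t\ge82s$. So an arm outside $C_t$ still loses the test that eliminated it. A maximizer of $j\mapsto\hD_{ij}(t)$ loses no test, and hence lies in $C_t$. At every round of Algorithm~\ref{alg}, this gives
\begin{equation}\label{eq:full}
\max_{j\in C_t}\hD_{ij}(t)=\max_{j\in\arms}\hD_{ij}(t)\qquad\text{for all }i\in S_t .
\end{equation}
Arm $i$ is thus eliminated no later than the round at which its cheapest test would succeed, even if that test is never run. The full proof is in Appendix~\ref{app:b}.

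\begin{remark}
The appendix of \cite{SBV} uses $K\ge3$, $\delta<1/4$ and an event of probability at least $1-3\delta$. Our proof gives probability $1-\delta$ for every $K\ge2$ and $\delta\in(0,1)$, with the constants of the algorithm unchanged. It also holds if the last query of an eliminated arm is taken to be at round $82\tau_i-1$.
\end{remark}

\section{Algorithm and main theorem for Gaussian distributions}

For Gaussian rewards, Algorithm~\ref{alg} is run with $\hD$ replaced by
\[
\hD'_{ij}(t):=\hat\mu_{j,t}-\hat\mu_{i,t}-\frac32\,\alpha_t\sqrt{2f(\alpha_t)\widehat V_{ij,t}},
\qquad
f(a):=\begin{cases}1/(1-2a)&\text{if }a<1/3,\\ e^{2a^2+1}&\text{if }a\ge1/3.\end{cases}
\]
For $i\ne i^*$, define
\[
\Lambda'_i:=\min_{j:\,\mu_j>\mu_i}\left\{\frac{V_{ij}}{d_{ij}^2}\vee1\right\},
\qquad
h_i:=\frac1{\log(1+d_{ii^*}^2/V_{ii^*})},
\]
with $h_i:=0$ if $V_{ii^*}=0$. Let $\Lambda'$ and $h$ be their maxima over $i\neq i^*$.

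\begin{theorem}[{\cite[Theorem 5.1]{SBV}}, see Remark~\ref{rem:fix}]\label{thm:g}
Let Assumptions~\ref{a:iid} and~\ref{a:g} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm outputs $\{i^*\}$ and
\begin{equation}\label{eq:g1}
N\le c\log(K\Lambda'/\delta)\sum_{i\ne i^*}\Lambda'_i .
\end{equation}
With probability at least $1-\delta$, the variant without oversampling outputs $\{i^*\}$ and
\begin{equation}\label{eq:g2}
N\le3K+c\log(1+Kh/\delta)\sum_{i\ne i^*}h_i .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:fix}
This differs from the printed statement in two places, and both changes are needed.

First, $f$ is printed with $e^{2a+1}$, whereas the proof of \cite[Lemma E.4]{SBV} uses $e^{2a^2+1}$, as we do. Take two independent arms of unit variance and let their gap tend to $0$. By the tail of Student's law with two degrees of freedom, the probability of an error at round $3$ is then of order $1/(\alpha_3^2f(\alpha_3))$, where $\alpha_3^2=\frac12\log(96/\delta)$. With the printed $f$, this exceeds $\delta$ for small $\delta$.

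Second, \eqref{eq:g2} is printed with $\log(Kh/\delta)$. This is negative for small $h$, although $N\ge3K$ always. The two logarithms agree within a factor $2$ once $Kh/\delta\ge2$.
\end{remark}

\section{Conclusion and future directions}

For bounded rewards, oversampling lets Pairwise-BAI reproduce the decisions of a learner who sees everything. It does so by keeping each arm until its defeat has become permanent. Our argument does not decide whether \eqref{eq:b1} also holds without oversampling, since a recent defeat may be reversed by later samples.

\appendix

\section{Notation}

\begin{itemize}
\item All statistics are defined from the whole array $(X_{i,t})_{i\in\arms,\,t\ge1}$, observed or not. The sets $C_t$ decrease, so the algorithm can compute these statistics for $i,j\in C_t$.
\item We write $\rho_{ij}:=\sqrt{V_{ij}/2}$. At a given round $t$, we write $\hat d_{ij}:=\hat\mu_{j,t}-\hat\mu_{i,t}$ and $\hat\rho_{ij}:=(\widehat V_{ij,t}/2)^{1/2}$. Thus
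\[
\hD_{ij}(t)=\hat d_{ij}-3\alpha_t\hat\rho_{ij}-9\alpha_t^2,
\qquad
\hD'_{ij}(t)=\hat d_{ij}-3\alpha_t\sqrt{f(\alpha_t)}\,\hat\rho_{ij}.
\]
\item At round $t$, arm $j$ \emph{beats} arm $i$ if $\hD_{ij}(t)>0$. An arm is \emph{unbeaten} if no arm of $\arms$ beats it. A \emph{strongest opponent} of $i$ is a maximizer of $j\mapsto\hD_{ij}(t)$ over $\arms$, where $j=i$ is allowed. In the Gaussian case these terms refer to $\hD'$.
\item For $x\ge0$, let $T(x):=3+\lfloor6x\log(1+12Kx/\delta)\rfloor$. This function is nondecreasing.
\end{itemize}

\section{Concentration lemma for bounded variables}

\begin{lemma}\label{lem:b}
Let $m_{ij}(a):=d_{ij}-a\rho_{ij}-a^2$. Under Assumptions~\ref{a:iid} and~\ref{a:b}, with probability at least $1-\delta$,
\begin{equation}\label{eq:sb}
m_{ij}(5\alpha_t)\le\hD_{ij}(t)\le m_{ij}(\alpha_t)\qquad\text{for all }t\ge3\text{ and }i,j\in\arms.
\end{equation}
\end{lemma}

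\begin{proof}
Apply Theorem~\ref{thm:mp} to the variables $(1+X_{j,s}-X_{i,s})/2$, $s\le t$. Except with probability $4\delta_t$,
\[
|\hat d_{ij}-d_{ij}|\le2\alpha_t\rho_{ij}+\alpha_t^2
\qquad\text{and}\qquad
|\hat\rho_{ij}-\rho_{ij}|\le2\alpha_t .
\]
These inequalities are symmetric in $i,j$ and trivial for $i=j$. So all of them hold, except with probability $\binom K2\sum_{t\ge3}4\delta_t\le\delta$. They place $\hD_{ij}(t)$ within $2\alpha_t\rho_{ij}+7\alpha_t^2$ of $d_{ij}-3\alpha_t\rho_{ij}-9\alpha_t^2$, which implies \eqref{eq:sb}.
\end{proof}

\section{Concentration lemma for Gaussian variables}

\begin{lemma}\label{lem:g}
Let $\beta_t:=(2+3f(\alpha_t))\alpha_t$. Under Assumptions~\ref{a:iid} and~\ref{a:g}, with probability at least $1-\delta$,
\begin{equation}\label{eq:sg}
d_{ij}-\beta_t\rho_{ij}\le\hD'_{ij}(t)\le d_{ij}-\alpha_t\rho_{ij}\qquad\text{for all }t\ge3\text{ and }i,j\in\arms.
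\end{equation}
\end{lemma}

\begin{proof}
If $V_{ij}=0$, then $\hD'_{ij}(t)=d_{ij}$ almost surely. Otherwise $W:=\widehat V_{ij,t}/V_{ij}$ has the law of $\chi^2_{t-1}/(t-1)$. Let $\varphi(u):=u-1-\log u$. By the Chernoff bound, $e^{-(t-1)\varphi(u)/2}$ bounds $\mathbb P(W\le u)$ for $0<u\le1$, and it bounds $\mathbb P(W\ge u)$ for $u\ge1$.

Write $F:=f(\alpha_t)\ge1$. Then $\varphi(1/F)\ge2\alpha_t^2$. This is immediate if $\alpha_t\ge1/3$, and otherwise it follows from $-\log(1-z)\ge z+z^2/2$. Also $\varphi(F)\ge\varphi(1/F)$, because $\sinh y\ge y$ for $y=\log F$. Hence $1/F\le W\le F$, except with probability $2\delta_t$. Adding the Gaussian tail bound for $\hat d_{ij}$, we get, except with probability $4\delta_t$,
\[
|\hat d_{ij}-d_{ij}|\le2\alpha_t\rho_{ij}
\qquad\text{and}\qquad
\rho_{ij}\le\sqrt F\,\hat\rho_{ij}\le F\rho_{ij}.
\]
These imply \eqref{eq:sg}, and the union bound is the same as in Lemma~\ref{lem:b}.
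\end{proof}

\section{Key lemma}

\begin{lemma}\label{lem:key}
For any rewards and any round $t\ge3$, every strongest opponent of an arm is unbeaten. This holds for both $\hD$ and $\hD'$.
\end{lemma}

\begin{proof}
Up to a factor depending only on $t$, the number $\hat\rho_{ij}$ is the Euclidean distance between the centered samples of arms $i$ and $j$. So $\hat\rho_{il}\le\hat\rho_{ik}+\hat\rho_{kl}$, while $\hat d_{il}=\hat d_{ik}+\hat d_{kl}$. Therefore
\[
\hD_{il}(t)\ge\hD_{ik}(t)+\hD_{kl}(t)\qquad\text{for all }i,k,l,
\]
and likewise for $\hD'$. If $k$ is a strongest opponent of $i$, this forces $\hD_{kl}(t)\le0$ for every $l$.
\end{proof}

\section{Proof of Theorem~\ref{thm:b}}\label{app:b}

Work on the event \eqref{eq:sb}. It has three consequences.
\begin{enumerate}
\item[(i)] \emph{Arm $i^*$ is never beaten.} Indeed, $\hD_{i^*j}(t)\le d_{i^*j}\le0$. So both variants run until all the other arms are eliminated.
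\item[(ii)] \emph{An arm beaten at round $s$ is beaten at every round $t\ge82s$.} Indeed, $5\alpha_t\le\alpha_s$ by Lemma~\ref{lem:alpha}(a), and $m_{ij}$ decreases on $[0,\infty)$, so
\[
\hD_{ij}(s)\le m_{ij}(\alpha_s)\le m_{ij}(5\alpha_t)\le\hD_{ij}(t).
\]
\item[(iii)] \emph{If $d_{ij}>0$, then $j$ beats $i$ at every round $t\ge T(50\Lambda_{ij})$.} Indeed, $50\Lambda_{ij}\alpha_t^2<1$ by Lemma~\ref{lem:alpha}(b). So $5\alpha_t\rho_{ij}$ and $25\alpha_t^2$ are both less than $d_{ij}/2$, and $m_{ij}(5\alpha_t)>0$.
\end{enumerate}

\paragraph{With oversampling.}
An arm outside $C_t$ was beaten at some round $s\le t/82$. By (ii) it is beaten at round $t$, so by Lemma~\ref{lem:key} it is not a strongest opponent of any arm. This proves \eqref{eq:full}. Hence each $i\ne i^*$ is eliminated as soon as any arm of $\arms$ beats it, and (iii) gives
\[
\tau_i\le T(50\Lambda_i).
\]

\paragraph{Without oversampling.}
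Arm $i^*$ is always queried, so $\tau_i\le t$ whenever $i^*$ beats $i$ at round $t$. By (iii), this happens at $t=T(50\Lambda_{ii^*})$. It also happens at $t=T(50\Lambda)$. At that round every sub-optimal arm is beaten, by (iii). So the strongest opponent of $i$ beats $i$, and by Lemma~\ref{lem:key} it can only be $i^*$. Thus
\[
\tau_i\le T\bigl(50\min\{\Lambda_{ii^*},\Lambda\}\bigr).
\]

\paragraph{Counting the queries.}
In both cases the algorithm stops and outputs $\{i^*\}$. Each $i\ne i^*$ is queried at most $82\tau_i$ times, and $i^*$ is queried $\max_{i\ne i^*}\tau_i$ times. So
\begin{equation}\label{eq:count}
N\le83\sum_{i\ne i^*}\tau_i .
\end{equation}
We have $\Lambda_{ij}\ge1$ since $d_{ij}\le1$, and so $K\Lambda/\delta\ge2$. It follows that $T(50x)\le cx\log(K\Lambda/\delta)$ for $1\le x\le\Lambda$. Inserting the two bounds on $\tau_i$ into \eqref{eq:count} gives \eqref{eq:b1} and \eqref{eq:b2}. \qed

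\section{Proof of Theorem~\ref{thm:g}}

Work on the event \eqref{eq:sg}. As before, $i^*$ is never beaten. Fix $i\ne i^*$.

\paragraph{With oversampling.}
Let $j$ attain the minimum defining $\Lambda'_i$, and let $t=T(1024\Lambda'_i)$. Lemma~\ref{lem:alpha}(b) gives $\alpha_t<1/32$ and $\alpha_t\rho_{ij}<d_{ij}/32$. Hence $f(\alpha_t)\le16/15$ and $\beta_t\le5.2\,\alpha_t$, so $j$ beats $i$ at round $t$.

By Lemma~\ref{lem:alpha}(a), we also have $\beta_t\le\alpha_s$ for $3\le s\le t/82$. By \eqref{eq:sg}, an arm beaten at such a round $s$ is beaten at round $t$. If $i$ is still a candidate at round $t$, Lemma~\ref{lem:key} therefore places its strongest opponent in $C_t$, and $i$ is eliminated. So $\tau_i\le T(1024\Lambda'_i)\le c\Lambda'_i\log(K\Lambda'/\delta)$, and \eqref{eq:count} gives \eqref{eq:g1}.

\paragraph{Without oversampling.}
Let $t=T(117h_i)$. Since $1\le f(a)\le3e^{2a^2}$, we have $\beta_t\le15\alpha_te^{2\alpha_t^2}$. Thus
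\[
\beta_t^2\rho_{ii^*}^2\le113\,\alpha_t^2e^{4\alpha_t^2}\,V_{ii^*}\le\bigl(e^{117\alpha_t^2}-1\bigr)V_{ii^*}<d_{ii^*}^2 .
\]
The second step uses $z\le e^z-1$ with $z=113\alpha_t^2$. The third is trivial if $V_{ii^*}=0$, and otherwise it is the inequality $117h_i\alpha_t^2<1$ of Lemma~\ref{lem:alpha}(b). So $i^*$ beats $i$ at round $t$, and $\tau_i-3\le ch_i\log(1+Kh/\delta)$. Finally,
\[
N=\sum_{i\ne i^*}\tau_i+\max_{i\ne i^*}\tau_i\le3K+2\sum_{i\ne i^*}(\tau_i-3),
\]
which gives \eqref{eq:g2}. \qed

\section{Some technical results}

The following theorem combines Bennett's inequality with the Maurer--Pontil bound for the sample standard deviation, each taken in both directions.

\begin{theorem}[{\cite[Theorems 3 and 10]{MP}}]\label{thm:mp}
Let $t\ge2$, and let $Z_1,\dots,Z_t$ be i.i.d.\ variables in $[0,1]$ with variance $v$. Let $\bar Z$ be their average and $\hat v:=\frac1{t-1}\sum_s(Z_s-\bar Z)^2$. For $\eta\in(0,1)$, with probability at least $1-4\eta$,
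\[
|\bar Z-\mathbb EZ_1|\le\sqrt{\frac{2v\log(1/\eta)}t}+\frac{\log(1/\eta)}{3t}
\qquad\text{and}\qquad
\bigl|\sqrt{\hat v}-\sqrt v\bigr|\le\sqrt{\frac{2\log(1/\eta)}{t-1}} .
\]
\end{theorem}

It remains to check two numerical properties of the sequence $(\alpha_t)$. The second is the usual inversion of $(\log t)/t$.

\begin{lemma}\label{lem:alpha}
(a) If $s\ge3$ and $t\ge82s$, then $5.2\,\alpha_t\le\alpha_s$. (b) If $x\ge0$ and $t\ge T(x)$, then $x\alpha_t^2<1$.
\end{lemma}

\begin{proof}
(a) Let $u=t/s\ge82$. Then $t-1\ge u(s-1)$ and $1/\delta_t\le u^2/\delta_s$, while $1/\delta_s\ge96>82$. Since $(\log u)/u$ decreases for $u\ge e$,
\[
\frac{\alpha_t^2}{\alpha_s^2}\le\frac1u\Bigl(1+\frac{2\log u}{\log82}\Bigr)\le\frac3{82}<\frac1{5.2^2}.
\]
(b) We may assume $x>0$. We have $t-1\ge2t/3$ and $\log(1/\delta_t)\le2\log(2Kt/\delta)$, so
\[
t\,x\alpha_t^2\le3x\log\frac{2Kt}\delta=3x\log\frac t{6x}+3x\log\frac{12Kx}\delta<\frac t2+\frac t2 .\qedhere
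\]
\end{proof}

\end{document}
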